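# IRLS Can Fail on Almost Every Support Under the Null Space Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the null space property (NSP) of order $K$, basis pursuit recovers every $K$-sparse vector. Aravkin, Burke and He showed that the iteratively reweighted least squares (IRLS) algorithm of Daubechies, DeVore, Fornasier and Güntürk may still miss a specially chosen $K$-sparse vector. They repaired it with a smoothing rule whose coefficient is proportional to $1-\gamma$, where $\gamma$ is the NSP constant. We ask how many signals such a failure can affect.

We construct NSP matrices with $N$ columns, and with $\gamma$ close to $1$, on which the original algorithm recovers every $(K-1)$-sparse vector but fails on all but a fraction $5N^{-\alpha}$ of the supports of size $K$. Here $\alpha>0$ is an absolute constant and $K\le N^\alpha$. The failure holds for all signs, all magnitudes in $[N^{-\alpha},N^\alpha]$, and all starting points with entries bounded by $N^\alpha$, including the least squares start. On a second family the repaired algorithm, run with order $K$ and any fixed coefficient in $(0,1]$, fails in the same sense at every sparsity from $1$ to $K$ once $N$ is large. Conversely, for $K\ge2$ every NSP matrix has a sign pattern of size $K$ that the original algorithm always recovers.

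## 1. Introduction

Let $\Phi\in\mathbb R^{\ell\times N}$ with $\ell<N$, and let $y=\Phi x^*$, where $x^*$ is $K$-sparse, that is, has at most $K$ nonzero entries. The standard convex method for finding $x^*$ is basis pursuit,
$$\min\{\|x\|_1:\ \Phi x=y\}.\tag{BP}$$
If $\Phi$ has the null space property of order $K$ with a constant $\gamma<1$, then $x^*$ is the only solution of BP.

Daubechies, DeVore, Fornasier and Güntürk [3] approach BP through weighted least squares problems that depend on a decreasing smoothing parameter. They prove that their method, DDFG-IRLS, recovers vectors with $k<K-2\gamma/(1-\gamma)$ nonzero entries. Aravkin, Burke and He [1] show that for $k=K$ the smoothing parameter can stall at a positive value, so that recovery fails. They also give a different update, with a coefficient $c<1-\gamma$, that recovers all $K$-sparse vectors.

The counterexample in [1] concerns one support, one sign pattern and a short segment of starting points. In the random experiments of [1] the two methods behave alike, and a fixed guess for $\gamma$ works well. For Gaussian matrices, moreover, BP recovers most signals at sparsities far beyond those at which it recovers all of them [4]. One might therefore expect that, on any NSP matrix, DDFG-IRLS recovers most $K$-sparse signals, and that the modified method needs $\gamma$ only for exceptional signals.

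We show that both expectations are false. There are NSP matrices on which DDFG-IRLS recovers every $(K-1)$-sparse vector and fails on a fraction $1-O(N^{-\alpha})$ of the supports of size $K$. There are others on which the modified method, with order $K$ and a fixed $c\le1$, fails on such a fraction of the supports of each size $k\le K$, even $k=1$. On these, DDFG-IRLS still succeeds for every $k<K$. Both failures hold for all signs, for magnitudes in a polynomial range, and for polynomially bounded starting points. It follows that the coefficient in [1] cannot be raised to any order larger than $1-\gamma$ as $\gamma\to1$, even if only a fixed positive fraction of the supports has to be recovered. We also prove that, for $K\ge2$, "almost every" cannot be improved to "every".

Other work since [1] has mostly concerned rates. Kümmerle, Mayrink Verdun and Stöger [8] take $c=1$ with Huber weights and prove a global linear rate for $\gamma<1/2$. Peng, Kümmerle and Vidal [9] reach $\gamma<3/4$, and [7] treats the nuclear norm. Our second family, for which $\gamma$ is near $1$, also defeats the algorithm of [8]. Straszak and Vishnoi [10] give an instance on which unsmoothed IRLS fails because a coordinate becomes zero. We know of no earlier example in which smoothed $\ell_1$-IRLS fails for most of the sparse signals of an NSP matrix.

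Section 2 states the algorithms. Section 3 identifies signals that they recover on every NSP matrix. Section 4 contains the construction and the failure theorem, and Section 5 discusses their scope.

## 2. The Two IRLS Algorithms

Let $r_i(x)$ be the $i$th largest of $|x_1|,\dots,|x_N|$, and let $\sigma_K(x)=\sum_{i>K}r_i(x)$. We write $x_T$ for the restriction of $x$ to $T$, padded with zeros when convenient, and $\|x\|_w^2=\sum_iw_ix_i^2$. Quotients of vectors are taken entrywise. For a matrix, $\|\cdot\|$ is the spectral norm.

Both algorithms start from $x^0\in\mathbb R^N$ and $\epsilon_0=1$, and repeat
$$
\begin{aligned}
d_i^n&=\sqrt{(x_i^n)^2+\epsilon_n^2},\qquad w_i^n=1/d_i^n,\\
x^{n+1}&=\operatorname{argmin}\{\|x\|_{w^n}^2:\ \Phi x=y\},\\
\epsilon_{n+1}&=\min\{\epsilon_n,\ F(x^{n+1})/N\},
\end{aligned}
$$
stopping if $\epsilon_{n+1}=0$. **DDFG-IRLS** uses $F=r_{K+1}$. The modified algorithm, which we call **M$(c)$**, uses $F=c\,\sigma_K$. Algorithm 1 of [1] is M$(c)$ with $c=\eta(1-\gamma)$ and $0<\eta<1$. The choice $x^0=0$ is the *least squares start*. A run *recovers* $x^*$ if it stops at $x^*$ or converges to it.

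The optimality condition for $x^{n+1}$ is
$$x^{n+1}/d^n\in\operatorname{rge}(\Phi^{\mathsf T}).\tag{2.1}$$
Put $J(x,\epsilon)=\sum_i\sqrt{x_i^2+\epsilon^2}$, so that
$$\|x\|_1\le J(x,\epsilon)\le\|x\|_1+N\epsilon.\tag{2.2}$$
For $n\ge1$ the point $x^n$ is feasible. Hence
$$\|x^{n+1}\|_{w^n}^2\le\|x^n\|_{w^n}^2\le\|x^n\|_1.\tag{2.3}$$
Concavity of the square root and (2.1) also give, for $n\ge1$, the descent inequality from [1, Lemma III.3]:
$$J(x^{n+1},\epsilon_{n+1})\le J(x^n,\epsilon_n)-\tfrac12\|x^{n+1}-x^n\|_{w^n}^2.\tag{2.4}$$
It holds for any nonincreasing sequence $\epsilon_n$.

## 3. Convergence

The matrix $\Phi$ has the *NSP of order $K$ with constant $\gamma\in(0,1)$* if
$$\|h_I\|_1\le\gamma\|h_{I^c}\|_1\qquad\text{whenever }\Phi h=0\text{ and }|I|\le K.$$
Every $K$-sparse vector is then the unique solution of BP for its own data [3, Lemma 4.3]. Throughout this section $\Phi$ has this property.

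**Lemma 3.1.** For $0\le a\le1$, $h\in\mathbb R$ and $\epsilon>0$,
$$a|h|\le\frac{h^2}{\sqrt{h^2+\epsilon^2}}+\frac{\epsilon a^2}{3}.$$

*Proof.* Assume $a>0$ and write $|h|=\epsilon a\tau$. Since $a\le1$, it suffices to show $\tau-1/3\le\tau^2/\sqrt{1+\tau^2}$ for $\tau\ge1/3$. After squaring, this reads $6\tau^3-10\tau^2+6\tau-1\ge0$. The cubic is increasing and equals $1/9$ at $\tau=1/3$. ∎

The next lemma describes a failed run. Its first step is the limit argument of [3, Theorem 5.3] and [1, Theorem III.5].

**Lemma 3.2.** Let $x^*\neq0$ be $K$-sparse, with support $T$ and sign vector $s$. Suppose that a run does not recover $x^*$. Then there are $\epsilon>0$ and $h\in\operatorname{Null}(\Phi)$ such that, with $a_i=-s_ih_i$,
$$\|h_{T^c}\|_1-\frac{N\epsilon}3<Q:=\sum_{j\notin T}\frac{h_j^2}{\sqrt{h_j^2+\epsilon^2}}\le\sum_{i\in T}(a_i)_+ .\tag{3.1}$$
For M$(c)$ we also have $c\|h_{T^c}\|_1\ge N\epsilon$. For DDFG-IRLS we have $|T|=K$ and $a_i>\frac56N\epsilon$ for all $i\in T$.

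*Proof.* The iterates are bounded by (2.2) and (2.4). The only feasible point with $F=0$ is $x^*$, so the run does not stop. If $\epsilon_n\to0$, then a subsequence converges to $x^*$, and so $J(x^n,\epsilon_n)\downarrow\|x^*\|_1$. Every cluster point then solves BP, and $x^n\to x^*$. Therefore $\epsilon:=\lim\epsilon_n>0$.

By (2.4), $x^{n+1}-x^n\to0$. Let $\bar x=x^*+h$ be a cluster point. Then $F(\bar x)\ge N\epsilon$, and by (2.1) the vector with entries $u_j=\bar x_j/\sqrt{\bar x_j^2+\epsilon^2}$ is orthogonal to $h$. Thus $Q=-\sum_{i\in T}u_ih_i$. If $a_i\le0$, then $u_ih_i\ge0$. Otherwise $-u_ih_i\le a_i$. Together with Lemma 3.1 for $a=1$, this proves (3.1). The claim for M$(c)$ follows from $\sigma_K(\bar x)\le\|h_{T^c}\|_1$.

For DDFG-IRLS, some $j\notin T$ has $|h_j|\ge r_{K+1}(\bar x)\ge N\epsilon$. For $I\subset T$ with $|I|<K$, the NSP on $I\cup\{j\}$ and (3.1) give
$$\|h_I\|_1-\|h_{T\setminus I}\|_1+2N\epsilon\le\|h_{T^c}\|_1<\sum_{i\in T}(a_i)_++\frac{N\epsilon}3 .$$
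This is impossible for $I=T$, so $|T|=K$. Taking $I=T\setminus\{i\}$ gives $|a_i|+(a_i)_+>\frac53N\epsilon$. The NSP on $T$ and (3.1) give $a_i>-N\epsilon/3$. Hence $a_i>\frac56N\epsilon$. ∎

**Theorem 3.3 (Limits on failure).** Let $\Phi$ have the NSP of order $K$.

1. DDFG-IRLS recovers every $(K-1)$-sparse vector from every starting point.
2. If $K\ge2$, there is an $s\in\{0,\pm1\}^N$ with exactly $K$ nonzero entries such that DDFG-IRLS recovers every vector with sign pattern $s$ from every starting point.
3. If $K\ge2$, there is a coordinate vector $e_i$ such that M$(c)$ recovers every multiple of $e_i$ from every starting point, for all $0<c\le1$.

*Proof.* The zero vector is recovered in one step, so (1) is contained in Lemma 3.2.

Put $k=K$ for (2) and $k=1$ for (3). We find a dual certificate, in the spirit of [5], by an extremal choice. Let $\Pi$ be the orthogonal projection onto $\operatorname{rge}(\Phi^{\mathsf T})$. Let $s$ maximize $\|\Pi s\|_2$ among sign vectors with $k$ nonzero entries, let $T$ be its support, and set $z=\Pi s$.

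Take $i\in T$, $j\notin T$ and $\delta=s_ie_i\pm e_j$. Since $\Phi\Pi\delta=\Phi\delta$ and $K\ge2$, we have $\|\Pi\delta\|_1\ge2$, and so $\|\Pi\delta\|_2^2\ge4/N$. Comparing $s$ with the competitor $s-\delta$ gives $2\langle z,\delta\rangle\ge\|\Pi\delta\|_2^2$. Hence $s_iz_i\ge|z_j|+2/N$.

Let $\tau=\|z_{T^c}\|_\infty+1/N$. Both $\tau$ and $s_iz_i-\tau$ are at least $1/N$, so
$$N\tau(s_iz_i-\tau)\ge\tfrac12s_iz_i>0\qquad(i\in T).\tag{3.2}$$

Suppose that a run fails on a vector with sign pattern $s$. By Lemma 3.2, $a_i>\frac23N\epsilon$ for all $i\in T$. In case (3) this follows from (3.1) and $c\le1$. Now use $\langle z,h\rangle=0$ and Lemma 3.1 with $a=|z_j|/\tau$:
$$\sum_{i\in T}s_iz_ia_i=\sum_{j\notin T}z_jh_j\le\tau Q+\frac{\epsilon}{3\tau}\|z\|_2^2 .$$
Since $Q\le\sum_Ta_i$ and $\|z\|_2^2=\sum_Ts_iz_i$, we obtain
$$\sum_{i\in T}\tau(s_iz_i-\tau)a_i\le\frac\epsilon3\sum_{i\in T}s_iz_i .$$
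This contradicts (3.2) and $a_i>\frac23N\epsilon$. The same argument applies to $-s$, which completes (3). ∎

## 4. Failure on Almost Every Support

### 4.1 The matrices

Our matrices have the form $\Phi=[\,B\ \ I\,]$, where $B$ has three blocks of rows. The block $L$ makes the null space inequality nearly tight on most supports at once. The block $S$ produces a few large entries, which keep $r_{K+1}$ large. The block $U$ supplies the last part of the $\ell_1$ mass needed for the NSP. That mass is spread over entries far below the smoothing parameter, where it has almost no effect on the iteration.

Fix integers $q\ge1000$ and $1\le K\le q$. Let $P\ge q^A$ be a multiple of $q^3$, where $A$ is a sufficiently large absolute integer. Set
$$g=q^2,\qquad m=P^3/q^5,\qquad N=(g+4)m,\qquad \mu\in\{P^{-9/8},\,P^{-7/8}\}.$$
We write $O^*(Y)$ for a quantity of modulus at most $(q\log P)^CY$, where $C$ is an absolute constant. In particular, $C$ depends neither on $A$ nor on the iteration number. Only finitely many such constants occur, and we choose $A$ last, so that $(q\log P)^C\le P^{1/100}$ for all of them.

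Let $V$ be a set of $gm$ column indices, divided into $m$ *groups* of size $g$. For $b\in\{g,P\}$ define a random $m\times gm$ matrix $Z_b$ as follows. Divide the rows into $m/b$ bands of $b$ rows. Independently for each band and each group, assign the $g$ columns of the group to distinct rows of the band, uniformly at random. Put independent random signs in the assigned positions and zeros elsewhere. Every column has exactly $m/b$ nonzero entries. This is the block construction of [6], altered so that columns of one group never share a row.

Let $S$ have two rows for each group, both equal to $1/(4P)$ on that group and zero elsewhere. Define
$$\lambda=1-\frac\mu2+\frac{K-2}{2P},\qquad\beta=\frac{\lambda P}m,\qquad L=\beta Z_P,\qquad U=\frac{\mu g}{m}Z_g,$$
$$B=\begin{bmatrix}L\\ S\\ U\end{bmatrix},\qquad\Phi=[\,B\ \ I_{4m}\,]\in\mathbb R^{4m\times N}.$$
The rows of $B$ and the last $4m$ coordinates are both indexed by a set $R$. We have $P^{-2}\le\beta=O^*(P^{-2})$, and no entry of $B$ exceeds $1/(4P)$ in modulus. Every column $B_i$ has $\ell_1$ norm
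$$\Lambda=\lambda+\frac1{2P}+\mu=1+\frac\mu2+\frac{K-1}{2P}\le2 .$$
A row *meets* a column if their common entry is nonzero. For a matrix $M$ and columns $i\ne l$, define the signed overlaps
$$\omega^\pm_{il}(M)=\sum_{j:\ \pm M_{ji}M_{jl}>0}|M_{ji}| .$$

**Lemma 4.1.** With positive probability all of the following hold.

- (a) If $i$ and $l$ lie in different groups, then $\omega^\pm_{il}(L)=\frac1{2P}+O^*(P^{-3/2})$ and $\omega^\pm_{il}(U)\le\mu/g$.
- (b) Any three columns share at most $\log N$ rows of $L$. The fraction of triples that share some row of $L$ is at most $2q^{-5}$.
- (c) $\|B\|=O^*(P^{-1})$.

*Proof.* (a) The number of rows of $Z_b$ in which the product of the two entries has a given sign is binomial, with mean $\kappa=m/(2b^2)\ge9\log N$. By Chernoff's bound, it differs from $\kappa$ by more than $3\sqrt{\kappa\log N}$ with probability at most $2N^{-3}$. For $b=P$ we have $\beta\kappa=\lambda/(2P)=\frac1{2P}+O^*(P^{-15/8})$ and $\beta\sqrt\kappa=O^*(P^{-3/2})$. For $b=g$ the count is at most $2\kappa=m/g^2$. Thus (a) fails with probability $O(1/N)$.

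(b) Three columns can share a row only if they lie in different groups. The number of shared rows is then binomial with mean $(m/P)P^{-2}=q^{-5}$. It is at least $r$ with probability at most $q^{-5r}$. A union bound with $r=\lceil\log N\rceil$ shows that the first claim fails with probability $O(1/N)$. By Markov's inequality the second fails with probability at most $1/2$.

(c) The number of nonzero entries in a row of $Z_b$ is binomial with mean $mg/b$. With probability $1-O(1/N)$, all rows and columns therefore have at most $\sigma^2:=2mg/b$ nonzero entries. Condition on their positions.

For fixed $d_1\times d_2$ matrices $M_\nu$ and independent random signs $\zeta_\nu$, [11, Theorem 1.5] gives
$$\Pr\Big(\Big\|\sum\zeta_\nu M_\nu\Big\|\ge r\Big)\le(d_1+d_2)e^{-r^2/(2\sigma^2)}$$
whenever $\|\sum M_\nu M_\nu^{\mathsf T}\|$ and $\|\sum M_\nu^{\mathsf T}M_\nu\|$ are at most $\sigma^2$. Apply this to the matrix units at the chosen positions. With probability at least $1-1/N$ we get $\|Z_b\|\le2\sigma\sqrt{\log N}$, so that $\|(b/m)Z_b\|=O^*(\sqrt{b/m})=O^*(P^{-1})$. Finally, $\|S\|=\sqrt{2g}/(4P)$. ∎

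Fix such a realization. For $W\subset V$ with $|W|\le K$, let $R(W)$ consist of all rows of $U$ and those rows of $L$ and $S$ that meet $W$. By (a),
$$\sum_{j\in R(W)}|B_{ji}|=O^*(P^{-7/8})\qquad(i\in V\setminus W).\tag{4.1}$$

**Lemma 4.2.** The matrix $\Phi$ has the NSP of order $K$ with $\gamma=1-\mu/12$.

*Proof.* We count collisions, as is done for expander matrices in [2]. For real numbers $a_i$,
$$\Big|\sum_ia_i\Big|\ge\sum_i|a_i|-\sum_{(i,l):\ a_ia_l<0}|a_i| ,$$
where the last sum runs over ordered pairs. Indeed, equality holds if no two terms have opposite signs, and otherwise the right side is at most zero.

All pairs of columns satisfy $\omega^\pm_{il}(B)\le\frac1{2P}+\frac\mu g+O^*(P^{-3/2})$, since within a group only $S$ contributes. Let $v\in\mathbb R^V$ and $|W|=k\le K$. Summing the preceding inequality over the rows gives
$$\|Bv_W\|_1\ge\Big(\Lambda-\frac{k-1}{2P}-\frac\mu q-O^*(P^{-3/2})\Big)\|v_W\|_1\ge\Big(1+\frac{K-k}{2P}+\frac\mu4\Big)\|v_W\|_1 .$$

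A null vector has the form $h=(v,-Bv)$. Given $|I|\le K$, put $W=I\cap V$ and $k=|W|$. Then $2\|h_{I\cap R}\|_1\le\frac{K-k}{2P}\|v\|_1$, and (4.1) gives $\|Bv\|_1\ge\|Bv_W\|_1-O^*(P^{-7/8})\|v_{V\setminus W}\|_1$. Therefore
$$
\begin{aligned}
\|h_{I^c}\|_1-\|h_I\|_1&=\|v_{V\setminus W}\|_1-\|v_W\|_1+\|Bv\|_1-2\|h_{I\cap R}\|_1\\
&\ge\frac\mu4\|v_W\|_1+\frac12\|v_{V\setminus W}\|_1\ \ge\ \frac\mu{12}\|h\|_1 ,
\end{aligned}
$$
because $\|h\|_1\le3\|v\|_1$. ∎

Call a support $T$ *generic* if $T\subset V$, no group contains two elements of $T$, and no row of $L$ meets three elements of $T$. By Lemma 4.1(b), for $k\le K$ the fraction of $k$-subsets of $\{1,\dots,N\}$ that are not generic is at most
$$\frac{4k}{g+4}+\binom k2\frac gN+\binom k3\frac2{q^5}\le\frac5q.\tag{4.2}$$

### 4.2 The failure theorem

**Theorem 4.3.** Let $\Phi$ be as above. Let $x^*$ have a generic support $T$ of size $k$, with $1/q\le|x_i^*|\le q$ on $T$, and let $\|x^0\|_\infty\le q$. Assume one of the following.

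- (i) $\mu=P^{-9/8}$, $k=K$, and the algorithm is DDFG-IRLS.
- (ii) $\mu=P^{-7/8}$, $1\le k\le K$, and the algorithm is M$(c)$ with $q^{12}\mu/12\le c\le1$.

Then $\inf_n\epsilon_n>0$, and with $t=\frac13\min_{i\in T}|x_i^*|$,
$$\operatorname{sign}(x_i^*)\,(x_i^*-x_i^n)\ge t\qquad\text{for all }i\in T\text{ and all }n\ge1 .$$

*Proof.* Changing the signs of columns of $B$ preserves every property used below, so we may assume that $x^*_i>0$ on $T$. Note that $t\ge1/(3q)$. Put $H=V\setminus T$ and
$$v^n=(x^*-x^n)_T,\qquad X_n=\|x^n_H\|_2,\qquad\xi^n=-Bx^n_H .$$
For $n\ge1$, feasibility gives
$$x_R^n=Bv^n+\xi^n,\qquad\|\xi^n\|_2=O^*(X_n/P).\tag{4.3}$$
Condition (2.1) reads
$$x_i^{n+1}/d_i^n=\langle B_i,u\rangle\quad(i\in V),\qquad\text{where }u=x_R^{n+1}/d_R^n.\tag{4.4}$$

*Step 1: the first iterate.* We have $1\le d^0_j\le q+1$, and the point $(0,y)$ is feasible. So for $n=0$ the vector $u$ satisfies $\|u\|_2\le\|x^1\|_{w^0}\le\|y\|_2$. By (4.4), there is an absolute constant $C_0\ge0$ with
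$$\|x_V^1\|_2\le(q+1)\|B\|^2\|x^*\|_2\le\bar X:=(q\log P)^{C_0}P^{-2}.$$
Since $N\le P^3$, it follows that $\|x_V^1\|_1=O^*(P^{-1/2})$. From $x_R^1=B(x^*-x^1)_V$ we then get
$$\|x^1\|_2=O^*(P^{-1}),\qquad\|x^1\|_1\le\|x^*\|_1+O^*(P^{-1/2})\le2q^2.\tag{4.5}$$
In both cases $N\epsilon_1\le\|x^1\|_1$. Also $J\ge\|x^*\|_1$ on the feasible set, by Lemma 4.2. Hence (2.2) and (2.4) give, for all $n\ge1$ for which the iterates exist,
$$\|x^n\|_1\le4q^2,\qquad\|x^n-x^*\|_1\le5q^2,\qquad\|x^{n+1}-x^n\|^2_{w^n}\le2N\epsilon_1+O^*(P^{-1/2}).\tag{4.6}$$

We prove by induction that
$$\min_{i\in T}v_i^n\ge t\qquad\text{and}\qquad X_n\le\bar X.\tag{4.7}$$
This holds for $n=1$. Assume that it holds at the indices $1,\dots,n$.

*Step 2: the smoothing parameter.* Since $T$ is generic, a row of $L$ or $S$ that meets $T$ is of one of three kinds. A *single* row meets one column of $T$. A *sum* row meets two, with equal signs. A *difference* row meets two, with opposite signs. The rows of $S$ that meet $T$ are all single.

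Let $\beta_j\in\{\beta,1/(4P)\}$ be the common modulus of the nonzero entries in such a row $j$. For $1\le\nu\le n$ we have $\|\xi^\nu\|_2=O^*(P^{-3})$, while $\beta_j\ge P^{-2}$. So (4.3) and (4.7) give
$$|x_j^\nu|\ge\tfrac34\beta_jt\qquad\text{in every single or sum row.}\tag{4.8}$$

In case (i), $S$ has $2K\ge K+1$ single rows. Hence $F(x^\nu)\ge1/(16qP)$, while $F(x^1)=O^*(1/P)$ by (4.5).

In case (ii), the numbers $\beta_j$ over the single rows that meet one column of $T$ add up to $1+O^*(P^{-7/8})$. This remains true after any $K$ of them are deleted. Hence $F(x^\nu)\ge ct/2\ge c/(6q)$, while $F(x^1)\le2cq^2$.

Since $N\epsilon_n=\min_{1\le\nu\le n}F(x^\nu)$, in both cases
$$N\epsilon_n\ge q^{10}\mu,\qquad1/\epsilon_n=O^*(P^4),\qquad\epsilon_1=O^*(\epsilon_n),\qquad\epsilon_1=O^*(P^{-3}).\tag{4.9}$$
In particular the run continues. We now drop the index $n$ from $x,v,\xi,d,\epsilon$ and mark index $n+1$ by a prime.

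*Step 3: the coordinates in $H$.* For $i\in H$ let $f_i=\sum_{j\in R(T)}B_{ji}u_j$. Put $z=(x'-x)_R/d_R$, so that $|u_j|\le1+|z_j|$. By (4.6) and (4.9),
$$\sum_jd_jz_j^2=O^*(1),\qquad\|z\|_2^2\le\frac{2N\epsilon_1+O^*(P^{-1/2})}{\epsilon}=O^*(P^{7/2}).$$
We bound $|f_i|$ by the sum of three terms.

- By (4.1), $\sum_{j\in R(T)}|B_{ji}|=O^*(P^{-7/8})$.
- In single and sum rows, (4.8) gives $B_{ji}^2/d_j\le4|B_{ji}|/(3t)$. By Cauchy–Schwarz and (4.1), the sum of $|B_{ji}z_j|$ over these rows is $O^*(P^{-7/16})$.
- Column $i$ meets at most $K^2\log N$ difference rows, by Lemma 4.1(b). Its restriction to these rows and to the rows of $U$ has Euclidean norm $O^*(P^{-2})$. So the sum of $|B_{ji}z_j|$ over them is $O^*(P^{-2}\|z\|_2)=O^*(P^{-1/4})$.

Thus $\|f\|_\infty=O^*(P^{-1/4})$. By (2.3), $\epsilon\|u\|_2^2\le4q^2$, and so $\|f\|_2=O^*(P^{-1}\epsilon^{-1/2})$. Write $D_I=\operatorname{diag}(d_I)$. Since $d_i\le|x_i|+\epsilon$,
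$$Y:=\|D_Hf\|_2=O^*\big(P^{-1/4}X_n+P^{-1}\epsilon^{1/2}\big).$$

Let $R_0=R\setminus R(T)$, and let $E$ be the submatrix of $B$ with rows $R_0$ and columns $H$. By (4.3) and (4.4),
$$D_{R_0}u_{R_0}=-Ex'_H,\qquad x'_H=D_H(f+E^{\mathsf T}u_{R_0}).$$
Therefore $(D_{R_0}+ED_HE^{\mathsf T})u_{R_0}=-ED_Hf$. The matrix on the left is at least $\epsilon I$, so $\|u_{R_0}\|_2\le\|B\|Y/\epsilon$. As $\bar X\|B\|^2/\epsilon=O^*(1)$, we conclude that
$$X_{n+1}\le Y+\frac{(\bar X+\epsilon)\|B\|^2}{\epsilon}\,Y=O^*\big(P^{-1/4}X_n+P^{-1}\epsilon_n^{1/2}\big).\tag{4.10}$$
The right side is $O^*(P^{-9/4})$, which is less than $\bar X$. This proves the second half of (4.7) at $n+1$.

Estimate (4.10) also holds at the earlier indices. If $n\ge3$, two applications give $X_n=O^*(P^{-5/2})$. A third gives $X_{n+1}=O^*(P^{-5/2})$ and $X_{n+1}/\epsilon=O^*(P^{5/4})$. Thus, for $n\ge3$,
$$\|\xi\|_2+\|\xi'\|_2=O^*(P^{-7/2}),\qquad\|\xi'\|_2/\epsilon=O^*(P^{1/4}).\tag{4.11}$$

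*Step 4: the coordinates in $T$.* By (2.3), $(x_i')^2\le4q^2(|x_i|+\epsilon)$. Starting from Step 1, the entries on $T$ are therefore $O^*(P^{-1})$ in the second iterate and $O^*(P^{-1/2})$ in the third. This proves the first half of (4.7) at $n+1$ when $n\le2$.

Let $n\ge3$. Choose $i\in T$ to minimize $v_i'$, and suppose that $v_i'<t$. Put $\theta=2t/(v_i+t)$. By (4.6) and (4.7),
$$1\ge\theta\ge t/v_i\ge1/(15q^3).$$
We estimate the two sides of (4.4) for this $i$. With $a=x_i^*-t\ge2t$, we have $x_i'>a$ and $|x_i|\le a+v_i-t$. Hence
$$\frac{x_i'}{d_i}\ge\frac a{a+v_i-t+\epsilon}\ge\frac{2t}{v_i+t+\epsilon}=\theta+O^*(P^{-3}).\tag{4.12}$$
We bound the other side, $\sum_jB_{ji}x_j'/d_j$, from above, taking each kind of row in turn.

*Single rows.* In a single row that meets $i$, (4.11) gives $B_{ji}x_j'\le\beta_j^2(t+O^*(P^{-3/2}))$ and $d_j\ge\beta_j(v_i-O^*(P^{-3/2}))$. By Lemma 4.1(a), these rows contribute at most
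$$\theta\Big(\lambda+\frac1{2P}-\frac{k-1}P\Big)+O^*(P^{-3/2}).$$

*Rows shared with a given $l\in T\setminus\{i\}$.* Let $\delta=v_l'-v_i'$, so that $0\le\delta\le5q^2$. In a sum row, the same estimates give
$$B_{ji}u_j\le\beta\Big(\frac{2t+\delta}{v_i+v_l}+O^*(P^{-3/2})\Big).$$
In a difference row, $B_{ji}x_j'=-\beta^2\delta+B_{ji}\xi_j'$. Moreover,
$$\epsilon\le d_j\le\beta|v_i-v_l|+|\xi_j|+\epsilon\le\beta(v_i+v_l),$$
because $|\xi_j|+\epsilon=O^*(P^{-3})$ is less than $2\beta t$. Hence, in a difference row,
$$B_{ji}u_j\le-\frac{\beta\delta}{v_i+v_l}+\frac{\beta|\xi_j'|}{\epsilon}.$$
By Lemma 4.1(a), $\beta$ times the number of rows of either kind is $\frac1{2P}+O^*(P^{-3/2})$. So the terms containing $\delta$ cancel up to $O^*(P^{-3/2})$. There are $O^*(P)$ difference rows, so by (4.11) the terms containing $\xi'$ add up to $O^*(P^{-2}P^{1/2}P^{1/4})$. Since $v_l\ge t$, the rows shared with $l$ contribute at most
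$$\frac{\theta}{2P}+O^*(P^{-5/4}).$$

*Rows of $U$.* Here $|x_j'|\le5q^2\mu g/m\le10q^6\mu/N$ by (4.6). Then (4.9) gives $|u_j|\le10/q^4$. These rows contribute at most $10\mu/q^4$.

Adding the contributions, we find
$$\langle B_i,u\rangle\le\theta\Big(1-\frac\mu2+\frac{K-k}{2P}\Big)+\frac{10\mu}{q^4}+O^*(P^{-5/4}).$$
In both cases (i) and (ii), $(K-k)/(2P)\le\mu/6$. Comparison with (4.12) now yields
$$\frac{\mu}{45q^3}\le\frac{\theta\mu}3\le\frac{10\mu}{q^4}+O^*(P^{-5/4}).$$
This is false, because $q\ge1000$ and $\mu\ge P^{-9/8}$. Hence $v_i'\ge t$, and the induction is complete. The theorem follows from (4.7) and (4.9). ∎

### 4.3 Consequences

Say that an algorithm *fails on the support $T$* if it recovers no vector with support $T$ and nonzero magnitudes in $[1/q,q]$, from any $x^0$ with $\|x^0\|_\infty\le q$. Lemma 4.2, estimate (4.2) and Theorem 4.3 give our main result.

**Corollary 4.4.** Let $q\ge1000$ and $1\le K\le q$ be integers, and let $P\ge q^A$ be a multiple of $q^3$. There are matrices $\Phi_1$ and $\Phi_2$, each with $N=(q^2+4)P^3/q^5$ columns and $4N/(q^2+4)$ rows, with the following properties.

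1. $\Phi_1$ has the NSP of order $K$ with $\gamma=1-P^{-9/8}/12$. DDFG-IRLS fails on at least a fraction $1-5/q$ of the supports of size $K$.
2. $\Phi_2$ has the NSP of order $K$ with $\gamma=1-P^{-7/8}/12$. For every $c\in[q^{12}(1-\gamma),1]$ and every $1\le k\le K$, M$(c)$ fails on at least a fraction $1-5/q$ of the supports of size $k$.

On both matrices DDFG-IRLS recovers every $(K-1)$-sparse vector, by Theorem 3.3(1).

*Random signals.* Take $P=q^A$. Then $q\ge N^\alpha$ for $\alpha=1/(3A)$, and $q^{12}(1-\gamma)\to0$ as $q\to\infty$. This gives the statements in the abstract. In particular, fix $K$, choose a support of size $K$ uniformly at random, and fill it with independent standard Gaussian entries. On $\Phi_1$, BP always recovers this signal, while the probability that DDFG-IRLS recovers it from the least squares start tends to zero. The same holds on $\Phi_2$ for M$(c)$, for each fixed $c\in(0,1]$ and each sparsity $1\le k\le K$.

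*The factor $1-\gamma$.* Let $c(\gamma)\in(0,1]$ be any choice of coefficient with $c(\gamma)/(1-\gamma)\to\infty$ as $\gamma\to1$. Fix $q$ and take $P$ large. Then M$(c(\gamma))$ fails on a fraction $1-5/q$ of the supports of $\Phi_2$ of each size up to $K$. Since $q$ can be arbitrarily large, no such choice is guaranteed to recover a fixed positive fraction of the supports. By [1, Theorem III.5], every $c<1-\gamma$ recovers all of them.

*Huber weights.* The proof of Theorem 4.3 uses the form of the weights only through (2.1)–(2.4) and the bounds $\max\{|x_i|,\epsilon\}\le d_i\le|x_i|+\epsilon$. These also hold for $d_i=\max\{|x_i|,\epsilon\}$, with $J$ replaced by the Huber objective of [8]. Inequality (2.4) then follows from the majorization in [8, Lemma 2.1]. So Corollary 4.4(2) with $c=1$ applies to Algorithm 1 of [8], run with order $K$ from its default uniform weights.

## 5. Discussion

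The failure discovered in [1] can affect almost every support of an NSP matrix, from the least squares start. Its remedy needs the factor $1-\gamma$ even for typical signals. If that factor is replaced by a constant, the modified method can fail on almost all supports at sparsities where the original method never fails.

For fixed $K\ge2$, the size of the exceptional set in Corollary 4.4(1) is optimal up to the value of the exponent. On every NSP matrix, Theorem 3.3(2) shows that DDFG-IRLS succeeds on at least a fraction $(2N)^{-K}$ of the sign patterns of size $K$. On $\Phi_1$ with $P=q^A$ this fraction is at most $5N^{-\alpha}$. We have not determined the best exponent.

The examples have large dimensions and NSP constants close to $1$, so they do not conflict with the Gaussian experiments of [1] or the theorems of [8], [9]. They use the NSP order $K$ in the smoothing rule, and so do not cover the overestimate $K=N/2$ suggested in [1] for practical use. Whether the same matrices cause failure for unrestricted magnitudes and starting points remains open.
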